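# THE PRICE OF EXACT OPTIMISM WITH FINITE REWARD ENSEMBLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preference learner can favor uncertain responses by sampling from a softmax of reward means plus a multiple of their standard deviations. A finite ensemble only estimates these scores, and recent work designs dependent ensembles to reduce the resulting error. We ask what it costs to remove the error from the selected response altogether. We construct a selector whose output has exactly the target law for every bounded reward distribution. Its expected number of reward draws has no dependence on the number of candidates. The cost consists of a temperature term, which is necessary in the worst case, and an inverse-dispersion term, which is necessary for every distribution. With a hard budget of $N$ draws, exactness is impossible. We determine the best uniform error, including its leading constant: it has order $(N\log N)^{-1/2}$, and the constant is given by Bernstein's constant from polynomial approximation. No coupling or adaptive design of the draws improves this worst-case limit.

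## 1 INTRODUCTION

Reward ensembles help learning systems decide which responses deserve feedback. Each member scores the same candidates, and disagreement between members marks a candidate as worth exploring. Optimistic Learning with Ensembles (OLE; Anonymous, 2027) studies a selection rule of this kind: a softmax of the reward mean plus a multiple of the reward standard deviation (SD).

The OLE paper replaces both moments by ensemble estimates. Its Proposition 4.1 shows that the resulting probability vector has expected KL error $\mathcal A_\gamma/N+O(N^{-3/2})$, where $\gamma$ is the coupling between draws. Balanced dropout lowers this error by about a quarter in its experiments. The expansion is not uniform as a standard deviation or the temperature tends to zero.

A learner that discards its ensemble after each query does not need that probability vector. Its regret, labels and updates depend only on the law of the response it selects. This leaves room for a stronger goal, and raises the question: *how many reward draws does it take to select exactly as an infinite ensemble would?*

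Two obstacles stand in the way. Estimating every score accurately takes a number of draws that grows with the candidate set. Moreover, the SD is not a smooth function of the reward law. A rare outlier can change a small SD substantially while remaining absent from the sample.

We give **an exact selector with a matching lower bound at every reward law**, up to an additive term that is itself necessary in the worst case. At temperature $\beta$ and bonus coefficient $a$, the expected cost is of order at most
$$
1+\frac{(1+a)^2}{\beta^2}+\frac a\beta\sum_y\frac{q(y)(1-q(y))}{s_y},
$$
where $q$ is the target rule and $s_y$ is the SD of candidate $y$. The last term is the price of optimism. It is largest for contested candidates whose rewards are nearly certain, which are the candidates that receive almost no bonus.

For a hard budget, we obtain **the minimax selection error with its sharp constant**. Mean selection admits exponentially small error. For every fixed $a>0$, the best total variation error is asymptotic to
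$$
\frac{\mathsf B\,a}{4\beta\sqrt{N\log N}},\qquad \mathsf B=0.2801\ldots
$$
This improves on the plug-in rule by an unbounded factor, and it remains optimal when the learner may couple its draws arbitrarily.

## 2 EXACT SELECTION FROM REWARD DRAWS

Let $\mathcal Y$ contain $K\ge2$ candidates. Fix a full-support base distribution $p$, a coefficient $a\ge0$ and a temperature $\beta>0$.

**Assumption 2.1** (Bounded reward draws). A draw is an independent vector $G\in[0,1]^{\mathcal Y}$ with unknown law $\nu$. Dependence between its coordinates is unrestricted.

Rewards in another bounded interval are covered by rescaling $\beta$. Write $\mu_y$, $v_y$ and $s_y=\sqrt{v_y}$ for the mean, variance and SD of $G_y$. The target is rule (9) of the OLE paper,
$$
q_\nu(y)\propto p(y)\exp\{(\mu_y+as_y)/\beta\}.\tag{1}
$$

A *selector* knows $p,a,\beta$ and may use independent randomness. It observes draws sequentially, stops after an almost surely finite number $\tau$ of them, and returns a candidate. It is *exact* if its output has law $q_\nu$ for every $\nu$. An exact selector used at every round reproduces the law of the entire learning history generated by (1).

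Put
$$
\lambda=\frac a\beta,\qquad \kappa=\max\Big\{1,\frac{1+a}\beta\Big\},\qquad
D(\nu)=\lambda\sum_y\frac{q_\nu(y)(1-q_\nu(y))}{s_y}.
$$
We set $D=0$ if $a=0$. If $a>0$ and some $s_y=0$, then $D=\infty$. When all SDs are positive, the score influence of the OLE paper is
$$
\xi_y(x)=x_y-\mu_y+\frac a{2s_y}\{(x_y-\mu_y)^2-s_y^2\}.
$$
For two candidates and independent draws, its error coefficient is
$$
\mathcal A(\nu)=q_\nu(1)q_\nu(2)\operatorname{Var}(\xi_1(G)-\xi_2(G))/(2\beta^2).
$$
The letters $c,C$ denote positive absolute constants unless stated otherwise.

## 3 SELECTION GUARANTEES AND THE COST OF OPTIMISM

### 3.1 Selecting without error

**Theorem 3.1** (Cost of exact optimistic selection). *Under Assumption 2.1:*

*(i) There is an exact selector such that, for every $\nu$ and $N$,*
$$
\mathbb E_\nu\tau\le C\{\kappa^2+D(\nu)\},\qquad
\Pr\nolimits_\nu(\tau>N)\le C\exp\big(-cN\min\{\kappa^{-2},\min_yv_y\}\big).
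$$

*(ii) Every exact selector satisfies $\mathbb E_\nu\tau\ge D(\nu)/32$ at every $\nu$.*

*(iii) For $K=2$ and positive SDs, every exact selector satisfies $\mathbb E_\nu\tau\ge2\mathcal A(\nu)$. With uniform $p$ and independent $\mathrm{Ber}(1/4)$ rewards, this is at least $(1+a)^2/(32\beta^2)$.*

A single selector is therefore optimal within an absolute factor at every law with $D(\nu)\ge\kappa^2$. It needs no information about the variances. If $a>0$ and one candidate happens to have constant reward, exact selection remains possible, but every exact selector has infinite expected cost.

Part (iii) gives the OLE coefficient a second meaning: it bounds the cost of removing the error that it measures. The tail bound in (i) also shows that truncation at $N$ draws has exponentially small error at each fixed law with positive SDs.

The upper bound samples from a smoothed rule and removes the smoothing by rejection (Section 4). The lower bound contaminates $\nu$ with a rare outlier. A selector cannot react to an outlier that it has not seen. Appendix B gives both proofs.

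### 3.2 Selecting under a hard budget

Define the minimax error with at most $N$ draws by
$$
\mathcal E_N=\sup_{\mathcal Y,p}\ \inf_{\text{selectors with }\tau\le N}\ \sup_\nu\ \mathrm{TV}(\text{output law},q_\nu).
$$
Let $\Delta_d$ be the smallest uniform error in approximating $|x|$ on $[-1,1]$ by a polynomial of degree at most $d$. Bernstein (1914) proved that
$$
d\,\Delta_d\longrightarrow\mathsf B\in(0,\infty),\tag{2}
$$
and Varga & Carpenter (1985) computed $\mathsf B=0.280169\ldots$.

**Theorem 3.2** (Sharp error under a hard budget). *For fixed $a>0$ and $\beta>0$,*
$$
\lim_{N\to\infty}\sqrt{N\log N}\;\mathcal E_N=\frac{\mathsf B\,a}{4\beta}.
$$
*The lower bound already holds for two candidates with a uniform base.*

For comparison, $\mathcal E_N\le Ce^{-cN/\kappa^2}$ when $a=0$, by Proposition 4.1 below.

The plug-in rule does not attain the rate in Theorem 3.2. Take $G_1\sim\mathrm{Ber}(1/N)$, $G_2=0$ and uniform $p$. Then $\sqrt N s_1\to1$, whereas $\sqrt N\,\mathbb E\widehat s_1\to\mathbb E\sqrt{\mathrm{Poi}(1)}<1$. The law of its selected response is thus wrong by order $N^{-1/2}$.

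The proof identifies which functions of a small SD can be expressed as selection probabilities. Up to negligible error, they are those with frequencies below $2\sqrt{N\log N}$. The remaining error is that of approximating the corner of $|x|$ at this resolution (Appendix C).

### 3.3 What coupling can change

Suppose that $G=\Phi(U)$, where $U$ has a known atomless law and $\Phi$ is an unknown measurable reward map. A *design* evaluates $\Phi$ at up to $N$ inputs, which it may choose dependently and adaptively. This includes antithetic and stratified sampling.

**Corollary 3.3** (No worst-case gain from coupling). *For every $N$, $\mathcal Y$ and $p$, the minimax error over designs equals the minimax error over selectors using independent draws.*

Gains from balanced sampling must therefore come from structure in the reward map, such as the low-order mask interactions analyzed in the OLE paper.

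## 4 SAMPLING DESIGN AND IMPLEMENTATION

### 4.1 A random ensemble size for the smoothed rule

For $\delta>0$, define
$$
q^\delta(y)\propto p(y)\exp\big\{(\mu_y+a\sqrt{v_y+\delta^2})/\beta\big\}.
$$

**Proposition 4.1** (Exact smoothed selection). *For $0<\delta\le1/\kappa$, there is a selector with output law $q^\delta$ for every $\nu$. Its number of draws is chosen before observing any data and satisfies $\Pr(\tau>N)\le Ce^{-c\delta^2N}$.*

The selector draws an ensemble size at random and applies a jackknife correction to a Taylor estimate of $q^\delta$. The corrected vector is always a probability vector, and its expectation is exactly $q^\delta$. Every error is bounded relative to the candidate's own probability, which avoids a union bound over candidates (Appendix A).

### 4.2 Removing the smoothing

Set $\delta=1/\kappa$. Then $q_\nu(y)\propto q^\delta(y)\alpha_y$, where
$$
\alpha_y=\exp\{-\lambda(\sqrt{v_y+\delta^2}-s_y)\}\in[e^{-1},1].
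$$

A *test of duration $t$* for candidate $y$ runs a rate-one Poisson clock. At each tick it takes two fresh draws $G,G'$ and declares success with probability $(G_y-G'_y)^2/2$. The test passes at the first success and fails if none occurs by time $t$. A *test list* is a Poisson process of durations with intensity
$$
\Omega(dt)=\lambda\,\frac{1-e^{-\delta^2t}}{2\sqrt\pi\,t^{3/2}}\,dt,\qquad t>0.
$$

**Algorithm 1** Exact optimistic selection

1. Generate independent test lists until the first empty list, and call its index $M$.
2. Draw independent proposals $Y_1,\ldots,Y_M\sim q^\delta$ using Proposition 4.1.
3. If all proposals agree, return their common value.
4. Otherwise return the first $Y_i$ that passes every test in list $i$.

Step 3 skips tests whose outcomes cannot affect the selection. It produces the factor $1-q_\nu(y)$ in $D(\nu)$.

## 5 RELATED WORK

Exact simulation from unknown means is the Bernoulli factory problem of Keane & O'Brien (1994). Nacu & Peres (2005) connect analyticity to exponential tails and finite expected cost to Lipschitz continuity. Our contamination bound is a quantitative form of the latter principle. Paes Leme & Schneider (2022) characterize the functions of several coins that can be simulated.

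The closest exact sampler is the fast exponential Bernoulli race of Dughmi et al. (2017). It handles the mean score, $a=0$, with $O(K^2\beta^{-4}\log(K/\beta))$ scalar samples for small $\beta$. Our subject is the dispersion bonus, whose singularity produces both $D(\nu)$ and the rate in Theorem 3.2. For a single coin, Mendo (2019) gives asymptotically optimal factories for a class that includes the square root. Taylor (2026) characterizes uniform power tails of exact factories through polynomial approximation, with exponent $1/2$ at a square-root cusp. Theorem 3.2 instead optimizes bias under a hard budget, uniformly in dimension.

Proposition 4.1 combines the reverse-martingale view of Łatuszyński et al. (2011) with randomized telescoping (Rhee & Glynn, 2015). Taylor estimators of smooth functionals are studied by Koltchinskii & Li (2023), and inequalities related to Lemma A.1 appear in Han & Niles-Weed (2024). Poisson acceptance tests are standard in exact simulation (Beskos et al., 2006).

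Polynomial approximation and moment matching are established tools for nonsmooth estimation (Lepski et al., 1999; Jiao et al., 2015; Wu & Yang, 2016). Bernstein's constant appears in the Gaussian estimation risk of Cai & Low (2011). We adapt these tools to selection, where the bounded range of a probability takes the place of a variance constraint.

## 6 DISCUSSION AND CONCLUSION

A finite random ensemble can reproduce population-level optimism exactly. The unavoidable extra cost comes from guarding against rare outliers in apparently certain rewards. Under a hard budget, the same outliers determine the minimax error.

The results count reward draws. The constants in Proposition 4.1 are large, and we make no claim about the arithmetic cost of its Taylor statistics. Theorem 3.2 is asymptotic at fixed $a$ and $\beta$. Replacing the worst-case term $\kappa^2$ by a quantity that is optimal at every reward law remains open.

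## GUIDE TO THE APPENDIX

Appendix A constructs the smoothed selector. Appendix B proves Theorem 3.1. Appendix C proves Theorem 3.2 and Corollary 3.3.

## A PROOFS FOR THE SMOOTHED SELECTOR

### A.1 A dimension-free expansion

Two independent draws produce the observation
$$
X=\big(G_y,\ (G_y-G'_y)^2/2\big)_{y\in\mathcal Y}\in[0,1]^{2K},
$$
with mean $m=(\mu_y,v_y)_y$. Write $q^\delta=f(m)$. The defining formula makes $f$ analytic near the whole cube. At any point $m$ of the cube, put
$$
n_0=32/\delta^2,\qquad \rho_j(m)=\sqrt{(m_j+\delta^2)/n_0}.
$$
Then $\rho_j\ge1/n_0$ and $m_j/\rho_j^2\le n_0$. With coordinatewise multiplication, we claim that on $\max_j|z_j|\le1$,
$$
f_y(m+\rho z)=f_y(m)\Big(1+\sum_{\alpha\ne0}c_{y,\alpha}z^\alpha\Big),\qquad\sum_{\alpha\ne0}|c_{y,\alpha}|\le1.\tag{3}
$$

Let $\|\cdot\|$ denote the sum of the absolute coefficients of a power series. This norm is submultiplicative. A mean coordinate has $\rho_j\le\delta/4$. For a variance coordinate, put $u=\sqrt{m_j+\delta^2}$. Then $\rho_j<u^2$, and the binomial series gives
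$$
\big\|\sqrt{u^2+\rho_jz_j}-u\big\|=u\big(1-\sqrt{1-\rho_j/u^2}\big)\le\rho_j/u\le\delta/4.
$$
Each exponent in $q^\delta$ thus changes by a series of norm at most $(1+a)\delta/(4\beta)\le1/4$. Each softmax weight is multiplied by $1+A_y$, with $\|A_y\|\le e^{1/4}-1<0.29$. The average $\bar A=\sum_yf_y(m)A_y$ obeys the same bound. Hence
$$
\Big\|\frac{1+A_y}{1+\bar A}-1\Big\|\le\frac{0.58}{0.71}<1,
$$
which proves (3).

### A.2 Leave-one-out stability

**Lemma A.1** (Centered products). *Let $w_{il}$ be real, for $i\le n$ and $l\le r\le n$. Suppose $\sum_iw_{il}=0$ and $\sum_iw_{il}^2\le nV$ for every $l$. The average of $\prod_lw_{i_l l}$ over distinct $i_1,\ldots,i_r$ has absolute value at most $(e^3rV/n)^{r/2}$.*

*Proof.* The corresponding sum is the coefficient of $z_1\cdots z_r$ in $\prod_i(1+\sum_lz_lw_{il})$. Use $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$. On $|z_l|=(rnV)^{-1/2}$, the linear terms cancel and the product has modulus at most $e^{r/2}$. Cauchy's estimate bounds the coefficient by $(ernV)^{r/2}$. The number of tuples is $n!/(n-r)!\ge(n/e)^r$. □

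For observations $x_1,\ldots,x_n$, define the *U-statistic of a polynomial* by replacing each monomial $m_{j_1}\cdots m_{j_\ell}$ with the average of $x_{i_1j_1}\cdots x_{i_\ell j_\ell}$ over distinct indices. This operation is linear and commutes with affine changes of coordinates. For degree below $n$, it equals the average of its leave-one-out versions.

Let $T_{n,k}$ be the U-statistic of the degree-$k$ Taylor polynomial of $f$ at the sample mean $\bar x$. Its coordinates sum to one, because those of $f$ do. Let $\bar T_{n-1,k}$ be the average of $T_{n-1,k}$ over the $n$ leave-one-out samples, each expanded at its own mean. Put $b=\lceil1600n_0\rceil$.

**Lemma A.2** (Relative stability). *If $k\ge0$ and $n\ge(k+1)b$, then for every sample, coordinatewise,*
$$
|T_{n,k}-f(\bar x)|\le\frac{f(\bar x)}8,\qquad
|T_{n,k+1}-T_{n,k}|\le\frac{f(\bar x)}{8^{k+1}},\qquad
|\bar T_{n-1,k}-T_{n,k}|\le\frac{f(\bar x)}{2^{k+1}n}.
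$$

*Proof.* Use the coordinates of (3) at $\bar x$, and put $w_{ij}=(x_{ij}-\bar x_j)/\rho_j(\bar x)$. The empirical variance of a $[0,1]$ variable is at most its mean, so
$$
\sum_iw_{ij}=0,\qquad\sum_iw_{ij}^2\le nn_0,\qquad|w_{ij}|\le n_0.
$$
Apply Lemma A.1 to the full sample or to a recentered leave-one-out sample. With $\eta=1/8$, every centered product average of order $1\le r\le k+1$ is bounded by
$$
(25rn_0/n)^{r/2}\le\eta^r.\tag{4}
$$
Together with (3), this proves the first two inequalities.

Deleting observation $i$ moves the mean to $h_i=-w_i/(n-1)$. We have $|h_{ij}|\le\eta$ and $n^{-1}\sum_ih_{ij}^2\le\eta^2/n$. By Cauchy–Schwarz, a product of $r\ge2$ coordinates of $h_i$ has average absolute value at most $\eta^r/n$.

Since $h_i$ lies inside the polydisc, we may treat (3) one monomial at a time. Consider $z_{j_1}\cdots z_{j_\ell}$. If $\ell\le k$, it equals its Taylor polynomial at every center. Its contributions to $\bar T_{n-1,k}$ and $T_{n,k}$ then agree.

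If $\ell>k$, it contributes zero to $T_{n,k}$. For $S\subseteq\{1,\ldots,\ell\}$, put $h^S=\prod_{l\in S}h_{ij_l}$. On the sample without $i$, let $V_S$ be the U-statistic of $\prod_{l\in S}(z_{j_l}-h_{ij_l})$ and $W_S$ that of $\prod_{l\in S}z_{j_l}$. The monomial's leave-one-out contribution is
$$
\sum_{|S|\le k}h^{S^c}V_S.
$$
By (4), each term with $|S^c|\ge2$ has average absolute value at most $\eta^\ell/n$. There are at most $2^\ell$ such terms.

Terms with $S^c=\{l\}$ occur only when $\ell=k+1$. For these, use
$$
h_{ij_l}V_S=h_{ij_l}W_S-\sum_{R\subsetneq S}h^{R^c}V_R.
$$
The average over $i$ of $h_{ij_l}W_S$ is $-1/(n-1)$ times the full-sample U-statistic of the monomial. Its absolute value is at most $2\eta^\ell/n$. Each of the other $2^{\ell-1}-1$ terms has at least two factors from $h_i$. Thus each choice of $l$ contributes at most $2^\ell\eta^\ell/n$.

The total for the monomial is at most $(\ell+1)2^\ell\eta^\ell/n\le2^{-\ell}/n$. Summing with (3) proves the third inequality. □

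### A.3 Randomizing the ensemble size

*Proof of Proposition 4.1.* For $n\ge b$, put $k_n=\lfloor n/b\rfloor-1$ and $T_n=T_{n,k_n}$. Lemma A.2 shows that $T_n$ is a probability vector with $T_n\ge7f(\bar x)/8$.

For $n>b$, put $\bar T_{n-1}=\bar T_{n-1,k_{n-1}}$ and $r_n=\lfloor(n-1)/b\rfloor$. The same lemma gives
$$
|\bar T_{n-1}-T_n|\le e_nT_n,\qquad e_n=\frac87\Big(\frac{2^{-r_n}}n+8^{-r_n}\mathbf 1\{b\mid n\}\Big).
$$
Consequently
$$
Q_b=T_b,\qquad Q_n=T_n+\frac{T_n-\bar T_{n-1}}{e_n}\quad(n>b)
$$
are probability vectors for every sample.

Choose an integer $J\ge b$, independently of the data, with
$$
\Pr(J\le n)=\pi_n:=\prod_{j>n}(1+e_j)^{-1}.
$$
Collect $J$ observations and select according to $Q_J$. Summing $e_j$ in blocks of length $b$ gives $\Pr(J>n)\le\sum_{j>n}e_j\le6\cdot2^{-n/b}$ for $n\ge b$. Since $\tau=2J$, the stated tail follows.

For $n>b$, we have $\Pr(J=n)=e_n\pi_{n-1}$ and $\mathbb E\bar T_{n-1}=\mathbb ET_{n-1}$. Therefore
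$$
\Pr(J=n)\,\mathbb EQ_n=\pi_n\mathbb ET_n-\pi_{n-1}\mathbb ET_{n-1}.
$$
The output law telescopes to $\lim_n\pi_n\mathbb ET_n$.

The left side of (4) tends to zero for each fixed $r$, and is at most $8^{-r}$ throughout $r\le k_n$. By (3), $T_n-f(\bar x)\to0$ uniformly over samples. The law of large numbers and bounded convergence now identify the limit as $f(m)=q^\delta$. □

## B PROOFS FOR EXACT SELECTION

### B.1 Correctness and cost of Algorithm 1

*Proof of Theorem 3.1(i).* We use the identity
$$
\sqrt u=\int_0^\infty(1-e^{-tu})\,\frac{dt}{2\sqrt\pi\,t^{3/2}}.\tag{5}
$$
It shows that $\Omega$ has total mass $\lambda\delta\le1$. Thus every list is finite, and is empty with probability $\pi=e^{-\lambda\delta}\ge1/e$. The algorithm terminates almost surely. If $a=0$, there are no tests and Proposition 4.1 proves the claim. Assume $a>0$.

A tick succeeds with probability $v_y$, so a test of duration $t$ fails with probability $e^{-tv_y}$. By Poisson thinning and (5), an entire list passes with probability
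$$
\exp\Big(-\int e^{-tv_y}\,\Omega(dt)\Big)=\alpha_y.
$$
Algorithm 1 therefore returns the result of rejection sampling from $q^\delta$ with acceptance probabilities $\alpha_y$. Indeed, proposal $M$ is accepted if reached, and Step 3 does not change the result. This proves exactness.

Since $\mathbb EM\le e$, the proposals cost $O(\kappa^2)$ draws in expectation. For the remaining bounds we may assume that all $v_y>0$. A test has $(1-e^{-tv_y})/v_y$ expected ticks. By (5), the expected total over a list is at most $\lambda/s_y$. Conditional on a nonempty list, it is at most $\lambda/((1-\pi)s_y)$.

Given $M$, a union bound gives, for each $i<M$,
$$
\Pr(Y_i=y,\ \text{the proposals do not all agree}\mid M)\le(M-1)\,q^\delta(y)(1-q^\delta(y)).
$$
Also $\mathbb E(M-1)^2=(1-\pi)(2-\pi)/\pi^2\le2e^2(1-\pi)$. The expected number of ticks is therefore at most
$$
2e^2\lambda\sum_y\frac{q^\delta(y)(1-q^\delta(y))}{s_y}.
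$$
Because $\alpha_y\in[e^{-1},1]$, we have $q^\delta(y)\le eq_\nu(y)$. Summing over the other candidates gives $1-q^\delta(y)\le e(1-q_\nu(y))$. The tests thus cost at most $4e^4D(\nu)$ draws.

For the tail bound, dominate the tick counts by independent geometric variables with success probability $\min_yv_y$. Put $\theta=c\min\{\delta^2,\min_yv_y\}$. For small $c$, the moment generating function at $\theta$ of each proposal cost and each test cost is as close to one as desired. The number of proposals and tests has a uniformly bounded exponential moment: $M$ is geometric, and the nonempty list sizes are zero-truncated Poisson with parameter at most one. Hence $\mathbb Ee^{\theta\tau}\le C$, and Markov's inequality finishes the proof. □

### B.2 Lower bounds

*Proof of Theorem 3.1(ii).* Assume $a>0$. For $x\in[0,1]^{\mathcal Y}$, let $\nu_\varepsilon$ be the law obtained by replacing a draw with $x$ with probability $\varepsilon$. Couple runs under $\nu$ and $\nu_\varepsilon$ using independent replacement indicators. They agree unless a draw used by the first run is replaced. Exactness implies
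$$
\mathrm{TV}(q_{\nu_\varepsilon},q_\nu)\le\varepsilon\,\mathbb E_\nu\tau.\tag{6}
$$
The contaminated variance is $(1-\varepsilon)v_y+\varepsilon(1-\varepsilon)(x_y-\mu_y)^2$.

If some $s_y=0$, choose $|x_y-\mu_y|\ge1/2$ and $x_z=\mu_z$ for $z\ne y$. The score of $y$ changes by order $\sqrt\varepsilon$, while the others change by $O(\varepsilon)$. Then (6) forces $\mathbb E_\nu\tau=\infty$.

Otherwise, the derivative of $\mu_y+as_y$ at $\varepsilon=0$ is $\xi_y(x)$. Letting $\varepsilon\downarrow0$ in (6) gives
$$
\mathbb E_\nu\tau\ge\frac1{2\beta}\sum_yq_\nu(y)\Big|\xi_y(x)-\sum_zq_\nu(z)\xi_z(x)\Big|.\tag{7}
$$
The function $\xi_y$ is quadratic in $x_y$, with leading coefficient $a/(2s_y)$. Its values at $0,1/2,1$ show that its range on $[0,1]$ has length at least $a/(8s_y)$.

Choose the coordinates of $x$ independently, each equally likely to be a maximizer or a minimizer of the corresponding $\xi_y$. Conditional on the other coordinates, the absolute value in term $y$ of (7) has expectation at least $(1-q_\nu(y))a/(16s_y)$. Averaging (7) yields $D(\nu)/32$. □

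*Proof of Theorem 3.1(iii).* Assume $\mathbb E_\nu\tau<\infty$. Put $\phi=\xi_1-\xi_2$ and $V=\mathbb E\phi(G)^2$, and assume $V>0$. The function $\phi$ is bounded and centered, so $d\nu'=(1+\varepsilon\phi)\,d\nu$ defines a law for small $\varepsilon$. Wald's identity and data processing give
$$
\mathrm{KL}(q_\nu\|q_{\nu'})\le\mathbb E_\nu\tau\cdot\mathrm{KL}(\nu\|\nu').
$$
The last divergence is $\varepsilon^2V/2+o(\varepsilon^2)$. The selection log-odds change by $\varepsilon V/\beta+o(\varepsilon)$, so the left side is $q_\nu(1)q_\nu(2)\varepsilon^2V^2/(2\beta^2)+o(\varepsilon^2)$. Hence $\mathbb E_\nu\tau\ge2\mathcal A(\nu)$.

For $\mathrm{Ber}(1/4)$ rewards, $\xi_y(G)=(1+a/\sqrt3)(G_y-1/4)$. Independence gives $V=\frac38(1+a/\sqrt3)^2\ge(1+a)^2/8$, which proves the last assertion. □

## C PROOFS FOR A HARD BUDGET

Throughout this appendix, $a>0$, $\beta>0$ and $0<\varepsilon<1/4$ are fixed, and $N\to\infty$. Constants may depend on these three parameters, but never on $\mathcal Y$, $p$ or $\nu$.

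### C.1 A bounded estimate of the missing score

Put
$$
n=(1-\varepsilon)N,\qquad\Lambda=\log^2N,\qquad R=N^{\varepsilon/2},\qquad\omega=2\sqrt{(1-2\varepsilon)\log N},
$$
and let $h(x)=\sqrt x-\sqrt{x+\Lambda}$.

**Lemma C.1** (Bounded estimation near a square root). *Let $Z\sim\mathrm{Poi}(x)$ and $Z'\sim\mathrm{Poi}(\varepsilon x/4)$ be independent. There is a statistic $H(Z,Z')$ with*
$$
\sup|H|=o(\sqrt N),\qquad\sup_{x\ge0}|\mathbb EH-h(x)|\le(\mathsf B+o(1))/\omega.
$$

*Proof.* Let $P$ be an even best polynomial approximation to $|x|$ on $[-1,1]$ of degree at most $d=\lfloor\omega R\rfloor$. Then $g(z)=R\,P(\sqrt z/R)$ is a polynomial in $z$. By (2),
$$
|g(x)-\sqrt x|\le R\Delta_d=(\mathsf B+o(1))/\omega\qquad(0\le x\le R^2).
$$
Define $c_k$ by $e^zg(z)=\sum_kc_kz^k/k!$. Then $\mathbb Ec_Z=g(x)$.

*Size of the coefficients.* Since $|P|\le2$ on $[-1,1]$, the Bernstein–Walsh inequality states that
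$$
|P(w)|\le2\exp(d\,|\operatorname{Im}\arcsin w|)\le2e^{d|w|}.
$$
For $|w|<1$, vertical integration gives $|\operatorname{Im}\arcsin w|\le|\operatorname{Im}w|/\sqrt{1-|w|^2}$. Thus, for $|z|\le R$,
$$
|g(z)|\le2R\,e^{\omega'|\operatorname{Im}\sqrt z|},\qquad\omega'=\omega(1-1/R)^{-1/2}.
$$
Apply Cauchy's estimate on $|z|=k$, using $\operatorname{Re}z=|z|-2(\operatorname{Im}\sqrt z)^2$ and $k!\le e\sqrt k\,(k/e)^k$. For $1\le k\le R$,
$$
|c_k|\le2eR\sqrt k\,\max_{t\ge0}e^{\omega't-2t^2}=2eR\sqrt k\,e^{\omega'^2/8}=O(N^{1/2-\varepsilon/4}).
$$
Also $|c_0|\le2R$. For $k>R$, the cruder bound on $P$ gives $|c_k|\le2eR\sqrt k\,e^{\omega\sqrt k}$.

*The statistic.* Set
$$
H=\big(c_Z-\sqrt{Z+\Lambda}\big)\,\mathbf 1\{Z\le R\}\,\mathbf 1\{Z'\le\varepsilon R/16\}.
$$
The coefficient bound proves $\sup|H|=o(\sqrt N)$.

Suppose first that $x\le R/2$. For $k>R$, Chernoff's bound gives $\Pr(Z=k)\le e^{-ck}$. Since $\omega\sqrt k=o(k)$ in this range, removing the first indicator changes the expectation by $O(e^{-cR})$. The inequality
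$$
0\le\sqrt{u_0}+\frac{u-u_0}{2\sqrt{u_0}}-\sqrt u\le\frac{(u-u_0)^2}{2u_0^{3/2}}
$$
shows that $|\mathbb E\sqrt{Z+\Lambda}-\sqrt{x+\Lambda}|\le1/(2\sqrt\Lambda)=o(1/\omega)$. Independence of $Z'$ therefore yields
$$
|\mathbb EH-h(x)|\le\frac{\mathsf B+o(1)}\omega+|h(x)|\Pr(Z'>\varepsilon R/16).
$$
If $x\le R/8$, the last probability is at most $e^{-cR}$ and $|h(x)|\le\sqrt\Lambda$. If $x\ge R/8$, then $|h(x)|\le\Lambda/(2\sqrt x)=o(1/\omega)$. The last term is negligible in both cases.

Finally, suppose $x>R/2$. The second indicator is one with probability at most $e^{-cR}$. Both $\mathbb EH$ and $h(x)$ are then $o(1/\omega)$, uniformly in $x$. □

### C.2 The optimal selector

*Proof of the upper bound in Theorem 3.2.* Set $\delta^2=\Lambda/n$, so $\delta\le1/\kappa$ for large $N$. Draw two independent proposals $Y,Y'\sim q^\delta$ by Proposition 4.1.

Next take two independent batches, containing $\mathrm{Poi}(n/2)$ and $\mathrm{Poi}(\varepsilon n/8)$ pairs of fresh draws. For candidate $y$, mark a pair with probability $(G_y-G'_y)^2$, whose mean is $2v_y$. The two counts of marked pairs satisfy Lemma C.1 with $x=nv_y$. Let $H_y$ be the resulting statistic and put
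$$
\widehat\psi_y=\lambda H_y/\sqrt n,\qquad\psi_y=\lambda h(nv_y)/\sqrt n=\lambda\big(s_y-\sqrt{v_y+\delta^2}\big).
$$
For large $N$, we have $|\widehat\psi_y|\le1/2$. Return $Y$ with probability $(1+\widehat\psi_Y-\widehat\psi_{Y'})/2$, and return $Y'$ otherwise. The output law is
$$
q^\delta(y)\Big(1+\mathbb E\widehat\psi_y-\sum_zq^\delta(z)\,\mathbb E\widehat\psi_z\Big).
$$

On the other hand, $q_\nu(y)\propto q^\delta(y)e^{\psi_y}$ and $|\psi_y|\le\lambda\delta$. Therefore
$$
q_\nu(y)=q^\delta(y)\Big(1+\psi_y-\sum_zq^\delta(z)\psi_z+O(\delta^2)\Big).
$$
The mean absolute deviation of a variable is at most its largest absolute value. Applying this to $\mathbb E\widehat\psi_y-\psi_y$ under $q^\delta$ bounds the total variation error by
$$
\frac12\max_y|\mathbb E\widehat\psi_y-\psi_y|+O(\delta^2)\le\frac{\lambda(\mathsf B+o(1))}{4\sqrt{(1-\varepsilon)(1-2\varepsilon)N\log N}}.
$$

It remains to enforce the budget. Each proposal exceeds $\varepsilon N/4$ draws with probability at most $Ce^{-c\log^2N}$. The batches use at most $(1-3\varepsilon/4)N$ draws in expectation, and exceed $(1-\varepsilon/2)N$ with exponentially small probability. Returning an arbitrary candidate when the budget is exhausted adds error $o(1/N)$. Let $N\to\infty$ and then $\varepsilon\downarrow0$. □

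### C.3 A matching obstruction

*Proof of the lower bound in Theorem 3.2.* Take two candidates with uniform base and independent rewards $G_y\sim\mathrm{Ber}(x_y^2)$. Restrict to $|x_y|\le X:=\log N/\sqrt N$. Uniformly on this square,
$$
q_\nu(1)=\frac12+\frac\lambda4(|x_1|-|x_2|)+O(X^2).\tag{8}
$$

Fix a selector with budget $N$ and worst-case error $\mathcal E$. Let $F(x_1,x_2)$ be its probability of returning candidate 1. With either argument fixed, $F$ has the form
$$
\sum_{j=0}^Nu_j\binom Njz^{2j}(1-z^2)^{N-j},\qquad u_j\in[0,1].
$$
For complex $z$, we have $|z^2|+|1-z^2|\le1+2(\operatorname{Im}z)^2+|z|^4/2$. This polynomial therefore has modulus at most $\exp\{2N(\operatorname{Im}z)^2+N|z|^4/2\}$.

Consider the ellipse with foci $\pm X$ and minor semiaxis $\frac12\sqrt{\log N/N}=X\sinh u$. Here $u\sim1/(2\sqrt{\log N})$, and the polynomial is bounded inside the ellipse by $M=N^{1/2+o(1)}$. A function analytic and bounded by $M$ there has a degree-$d$ approximation on $[-X,X]$ with error at most $2Me^{-du}/(e^u-1)$ (Trefethen, 2013, Theorem 8.2). For
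$$
d=\lceil2(1+\varepsilon)\log^{3/2}N\rceil,
$$
this error is at most $\zeta=N^{-1/2-\varepsilon+o(1)}$.

By duality for best uniform approximation (Cai & Low, 2011, Lemma 1), there are probability measures $\pi_+,\pi_-$ on $[-X,X]$ whose moments agree through degree $d$ and which satisfy
$$
\int|x|\,d(\pi_+-\pi_-)=2X\Delta_d.
$$
Compare the priors $\pi_+\otimes\pi_-$ and $\pi_-\otimes\pi_+$. Changing one factor at a time shows that their averages of $F$ differ by at most $4\zeta$. By (8), their averages of $q_\nu(1)$ differ by $\lambda X\Delta_d+O(X^2)$. Consequently
$$
2\mathcal E\ge\lambda X\Delta_d-4\zeta-O(X^2)=\frac{\lambda(\mathsf B+o(1))}{2(1+\varepsilon)\sqrt{N\log N}}.
$$
Letting $\varepsilon\downarrow0$ matches the upper bound. □

### C.4 Dependent and adaptive designs

*Proof of Corollary 3.3.* Independent sampling is one possible design, which gives one inequality. Conversely, fix a design with worst-case error $\mathcal E$.

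Partition the input space into $L$ cells of equal probability. Construct $\Phi$ by assigning an independent vector with law $\nu$ to each cell. Revealing a cell's value only when it is first queried simulates the design with at most $N$ independent draws from $\nu$.

Conditional on $\Phi$, the target is $q_{\nu_L}$, where $\nu_L$ is the empirical law of the $L$ vectors. The simulated selector thus has error at most $\mathcal E+\mathbb E\,\mathrm{TV}(q_{\nu_L},q_\nu)$. Empirical means and variances have expected errors $O(L^{-1/2})$. Empirical SDs therefore have expected errors $O(L^{-1/4})$, uniformly in $\nu$. The softmax is Lipschitz in its scores, so the additional error tends to zero uniformly as $L\to\infty$. □

**Scope.** The corollary takes the worst case over all reward maps. It is consistent with improvements from coupling on a particular network, including those reported in the OLE paper.
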